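# Fitting Every Noisy Label in Multiple Kernel Learning: A Distribution-Free Guarantee and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what multiple kernel learning (MKL) does when it receives noisy labels, is not told the noise level, and must separate all of them. Margin bounds give no consistency here, because the squared inverse margin is of the order of the sample size $n$. We prove that hard-margin MKL nevertheless learns, for every input distribution and every dictionary of $m$ kernels bounded by one that includes a sufficiently narrow kernel. Up to logarithmic factors, its squared error is at most $\inf_f\{\|f-\eta\|_P^2+\Omega(f)/\sqrt n\}+m/n$, where $\eta$ is the regression function and $\Omega$ is the MKL norm. The linear dependence on $m$ is necessary: the worst-case error tends to zero if and only if $m=o(n)$. The main tool is a uniform convergence theorem for interpolating classifiers that needs no Gaussian, spectral or dimension assumption.

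## 1. Introduction

MKL learns a classifier together with a convex combination of base kernels (Lanckriet et al., 2004). Yang et al. (2012) adapt it to noisy labels through a chance constraint. Their method takes the noise level as an input, and they leave open how to obtain it.

Two details of their paper suggest a different question. Their experiments use Gaussian kernels with unit diagonal and dyadic widths, on all features and on each feature separately. Also, their first relaxation contains the Euclidean norm $(\sum_i\ell_i^2)^{1/2}$ of the hinge losses, which they then replace by $\sum_i\ell_i$.

These details are connected. Suppose the dyadic widths are continued until one Gram matrix is essentially the identity. That kernel can repair all margin violations at cost $(\sum_i\ell_i^2)^{1/2}$. Hard-margin MKL therefore minimizes the MKL norm plus the discarded square-root term, with no parameter left to tune. *Does this rule learn from noisy labels, and how many kernels can it afford?*

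In this work, we answer both questions without assumptions on the input distribution or on the shape of the kernels. We first show that separating the noisy labels costs a squared norm of at least the total squared noise, up to a small error. We then show that every classifier whose squared norm is near this floor predicts well. This yields an oracle inequality for hard-margin MKL, and an estimate of the noise level from the margin alone. Finally, a lower bound places the threshold for consistency at $m\asymp n$. In contrast, MKL with a tuned norm constraint depends only on $\log m$.

## 2. Related Work

Our question concerns the generalization of MKL. For margin $\gamma$, Srebro & Ben-David (2006) prove an estimation error of $\tilde O(\sqrt{(m+\gamma^{-2})/n})$, and Cortes et al. (2010) prove $O(\sqrt{\log m/(\gamma^2n)})$. Neither tends to zero when $\gamma^{-2}\asymp n$. The idea of learning a soft margin as the weight of an identity matrix is due to Lanckriet et al. (2004). For rank-one kernels, the resulting program is a hinge version of the square-root Lasso (Belloni et al., 2011). Its penalty is smaller than that theory requires, by a factor of order $\sqrt{\log m}$.

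Our question is also one of benign overfitting. In fixed dimension, minimum-norm interpolation with standard kernels and Sobolev norms is inconsistent (Rakhlin & Zhai, 2019; Karhadkar et al., 2026). Haas et al. (2023) restore consistency by adding a spike to a kernel, with a height that the user chooses as a function of $n$. Chhor et al. (2022) construct adaptive interpolants by aggregating local polynomial estimators.

The closest results to our Theorem 1 are the uniform bounds for interpolators of Koehler et al. (2021) and Zhou et al. (2022). The idea of comparing the squared norm with the noise level is theirs, and their proofs need Gaussian features. Barzilai & Shamir (2026) treat general norms under distributional conditions, and show that $\ell_1$ interpolation can fail in exponentially large dimension. Liang & Recht (2023) give distribution-free mistake bounds for interpolation with one fixed kernel. Our bound is distribution-free, holds uniformly over classifiers with high probability, and allows the kernel to be learned.

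Our proof borrows the view of online learning as dual ascent (Shalev-Shwartz & Singer, 2007), a clipped form of the passive-aggressive update (Crammer et al., 2006), and ridge leverage scores (Alaoui & Mahoney, 2015).

## 3. Multiple Kernel Learning Without the Noise Level

We first define the learning rule. We then state the upper and lower bounds, and finally the proposition on which the upper bounds rest. All proofs for this section are in the supplementary material below.

### 3.1. Hard-Margin MKL

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d., with $y_i\in\{-1,1\}$ and $n\ge2$. Write $\eta(x)=\mathrm E[y\mid x]$ and $\xi_i=y_i-\eta(x_i)$. We use $\|\cdot\|_P$ for the $L_2$ norm under the input distribution, and $\|\cdot\|$ for Euclidean and operator norms.

**Assumption 1.** *For some $q\in(0,1/2)$, we have $|\eta(x)|\le1-2q$ for all $x$.*

This holds whenever clean labels with an arbitrary distribution are flipped independently with probability $q$. The learner does not know $q$. Unless stated otherwise, $c,C,C_0,C_1,\dots$ are positive constants depending only on $q$.

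Fix kernels $\kappa_1,\dots,\kappa_m$ with $\kappa_j(x,x)\le1$, RKHSs $\mathcal H_j$ and Gram matrices $K_j$. A classifier is a tuple $(f_j)$ with $f_j\in\mathcal H_j$. We write $f=\sum_jf_j$ and $\Omega(f)=\sum_j\|f_j\|_{\mathcal H_j}$. Hard-margin MKL solves

$$\min_f\ \Omega(f)\qquad\text{s.t.}\qquad y_if(x_i)\ge1,\quad i=1,\dots,n.\tag{1}$$

We set the output to zero if (1) is infeasible. When it is feasible, both formulations (2) and (10) of Yang et al. (2012) reduce to it for small enough regularization parameter, because their losses are exact penalties.

With the hinge loss $\ell(z)=\max(0,1-z)$, define

$$T(f)=\Omega(f)+\Big(\sum_{i=1}^n\ell(y_if(x_i))^2\Big)^{1/2}.\tag{2}$$

Thus $T(f)=\Omega(f)$ for every $f$ feasible in (1).

**Assumption 2.** *With probability at least $1-1/n$, some Gram matrix satisfies $K_j\succeq(1-1/n)I$.*

A narrow Gaussian kernel has this property under a mild condition (Section 4). The zero-width kernel $\mathbf 1\{x=x'\}$ has it for every atomless input distribution.

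### 3.2. A Uniform Bound and an Oracle Inequality

Let $[z]=\max(-1,\min(1,z))$. Clipping does not change the predicted class. Define

$$\psi(z)=z\log^2(e^2/z)\quad(0<z\le1),\qquad\psi(z)=4\quad(z>1).$$

This function is nondecreasing and concave.

**Theorem 1.** *Suppose Assumption 1 holds, $m\le n$ and $\delta\in(0,1)$. Put $\Gamma=m\log(en/m)+\log(1/\delta)$. With probability at least $1-\delta$, every $f$ satisfies $T(f)^2\ge\|\xi\|^2-C\Gamma$ and*

$$\|[f]-\eta\|_P^2\le C\,\psi\!\left(\frac{(T(f)^2-\|\xi\|^2)_++\Gamma}{n}\right).$$

**Remark:** Both $T(f)^2$ and $\|\xi\|^2$ are of order $n$, and only their difference enters the bound. The theorem covers all separating classifiers, not only the one of minimum norm.

**Theorem 2.** *Suppose Assumption 1 holds and $m\le n$. Let $\hat f$ minimize $T$, or, under Assumption 2, let $\hat f$ solve (1). Then*

$$\mathrm E\|[\hat f]-\eta\|_P^2\le C\psi(\varepsilon),\qquad\varepsilon=\inf_f\Big\{\|f-\eta\|_P^2+\frac{\Omega(f)}{\sqrt n}\Big\}+\frac mn\log\frac{en}m.$$

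*Along any sequence of problems with fixed $q$ and $\varepsilon\to0$, we also have $T(\hat f)^2/n-\mathrm E[1-\eta(x)^2]\to0$ in probability.*

**Remark:** Suppose labels are flipped independently with probability $q$. The excess clean classification error of $\hat f$ is then at most $\|[\hat f]-\eta\|_P/(1-2q)$. If the clean label is a function of $x$, the clean error is at most the square of this quantity, and $\Omega(\hat f)^2/n\to4q(1-q)$ for the solution of (1). In this setting, the margin reveals the noise level that Yang et al. (2012) need as an input.

### 3.3. The Number of Kernels

Let $\mathcal R(n,m)$ be the supremum of $\mathrm E\|[\hat f]-\eta\|_P^2$ for hard-margin MKL. The supremum is over all distributions and dictionaries of size $m$ that satisfy Assumptions 1 and 2, and in which $\eta$ has a representation with $\Omega(\eta)\le1$.

**Theorem 3.** *For $m\ge3$ and $n\ge n_0(q)$, we have $\mathcal R(n,m)\ge c\min(1,m/n)$. For $m\le n$,*

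$$\mathcal R(n,m)\le C\Big(\frac{\log^2n}{\sqrt n}+\frac mn\log^3\frac{en}m\Big).$$

*In particular, $\mathcal R(n,m_n)\to0$ if and only if $m_n=o(n)$.*

**Remark:** Least squares constrained to $\Omega(f)\le1$ is consistent on the same problems whenever $\log m=o(n)$, by the Rademacher bound of Cortes et al. (2010). Fitting every label therefore reduces the affordable number of kernels from nearly exponential to nearly linear.

### 3.4. The Key Proposition

The upper bounds reduce to a statement about one matrix. Let $K$ be an $N\times N$ positive definite matrix with unit diagonal, and write $\|F\|_K^2=F^\top K^{-1}F$. Let $y_1,\dots,y_N$ be independent signs with means $\eta_i$, where $|\eta_i|\le1-2q$, and let $\xi=y-\eta$.

Independently of the labels, form a training set $S$ by including each index independently with probability $1/2$. Let $\zeta$ equal $\xi$ on $S$ and zero elsewhere. We say that $F\in\mathbb R^N$ *fits* if $y_iF_i\ge1$ for all $i\in S$. We call it *cheap* if it fits and $\|F\|_K^2\le\|\zeta\|^2+D$, where $1\le D\le N$ is fixed.

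**Proposition 1.** *With probability at least $1-3e^{-D}$, every $F$ that fits has $\|F\|_K^2\ge\|\zeta\|^2-4D$, and every cheap $F$ satisfies*

$$\sum_{i\notin S}([F_i]-\eta_i)^2\le CD\log^2(eN/D).$$

The proof shows that a cheap vector can exist only if $K$ is close to the identity plus a matrix of low rank. In that case, a cheap vector is close to the training noise plus an element of a fixed low-dimensional subspace, and that element generalizes.

We use three lemmas. The first compares cheap vectors with the output of an online algorithm.

**Lemma 1.** *With probability at least $1-e^{-D}$, every $F$ that fits has $\|F\|_K^2\ge\|\zeta\|^2-4D$, and every cheap $F$ can be written as*

$$F=K(\zeta-b)+h,\qquad\operatorname{supp}b\subseteq S,\quad\|b\|^2\le10D,\quad\|h\|_K^2\le5D.$$

*On the same event, $v=F_S-y_S$ satisfies $\sum_{i\in S\setminus J}v_i^2\le C_0D$ for some $J\subseteq S$ with $|J|\le C_0D$.*

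For a matrix $M$ with singular values $\sigma_k$, define its soft rank $\rho(M)=\sum_k\sigma_k^2/(1+\sigma_k^2)$. We write $M_S$ for the principal submatrix on $S$.

**Lemma 2.** *For every symmetric $A$, we have $\Pr(\rho(A_S)<\rho(A)/8)\le e^{-\rho(A)/140}$.*

**Lemma 3.** *Let $\varphi(z)=\min(1,z^2)$, and let $W\subseteq\mathbb R^N$ be a fixed subspace of dimension $k\le N-2$. With probability at least $1-e^{-D}$, every $w\in W$ satisfies*

$$\sum_{i=1}^N\varphi(w_i-\eta_i)\le4\sum_{i\in S}\varphi(w_i-\eta_i)+8D+16(k+2)\log\frac{eN}{k+2}.$$

## 4. Gaussian Dictionaries

In place of experiments, we apply Theorem 2 to the dictionary of Yang et al. (2012), continued to narrower widths. For $x\in\mathbb R^d$, take Gaussian kernels of widths $2^{-j}$, $0\le j\le\lceil5\log_2n\rceil$, on all features and on each feature. Then $m=O(d\log n)$.

**Corollary 1.** *Suppose Assumption 1 holds and each feature has a density bounded by $p_0$. Let $\hat f$ solve (1), and let $E_n=\mathrm E\|[\hat f]-\eta\|_P^2$.*

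1. *For every fixed distribution, $E_n\to0$.*
2. *If the joint density is bounded and $\eta$ agrees almost surely with a function in $H^\beta(\mathbb R^d)$, where $0<\beta<d/2$, then $E_n=O(n^{-2\beta/(2\beta+d)}\log^2n)$.*
3. *If $\eta$ is a sum of $s$ functions of single features, each of norm at most one in $H^1(\mathbb R)$, then*
$$E_n\le C(q,p_0)\Big(\frac s{\sqrt n}+\frac{d\log^2n}n\Big)\log^2n.$$

*Proof.* With probability at least $1-p_0n^{-2}$, the values of the first feature are $n^{-4}$ apart. The narrowest kernel on that feature then has off-diagonal entries at most $e^{-n^2/2}\le n^{-2}$. So Assumption 2 holds for $n\ge p_0$.

Part 1 follows because a Gaussian RKHS is dense in $L_2(P)$ for every $P$ (Steinwart & Christmann, 2008, Theorem 4.63).

For the other parts, recall that the Gaussian RKHS of width $\sigma$ on $\mathbb R^r$ has squared norm

$$(2\pi\sigma^2)^{-r/2}\int|\mathcal Fg(\omega)|^2e^{\sigma^2\|\omega\|^2/2}\,d\omega,$$

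where $\mathcal F$ is the unitary Fourier transform. Split $g\in H^\beta(\mathbb R^r)$ into dyadic frequency shells. The $j$th piece has $L_2$ norm $O(2^{-j\beta})$, and hence RKHS norm $O(2^{j(r/2-\beta)})$ at width $2^{-j}$. The sum $f$ of the pieces with $j\le L$ satisfies

$$\|f-g\|_{L_2}=O(2^{-L\beta}),\qquad\Omega(f)=O\Big(\sum_{j\le L}2^{j(r/2-\beta)}\Big).$$

For part 2, take $r=d$ and $2^L\asymp n^{1/(2\beta+d)}$. For part 3, apply this to each summand with $r=\beta=1$ and $2^L\asymp n$. The resulting $f$ has $\Omega(f)=O(s)$ and $\|f-\eta\|_P=O(s/n)$. The claim is trivial if $s>\sqrt n$ or $m>n$, and otherwise follows from Theorem 2. ∎

**Remark:** The exponent in part 2 is the minimax one (Stone, 1982). Part 3 allows arbitrary dependence among the features, and gives consistency for $d$ almost linear in $n$.

## 5. Conclusions

We have shown that hard-margin MKL with a narrow kernel learns from noisy labels under every input distribution, and that its worst-case consistency threshold is $m=o(n)$. Several gaps remain. The bounds in Theorem 3 differ by logarithmic factors even for $m\ge\sqrt n$, and the lower bound concerns squared error rather than classification error. The oracle inequality gives no rate faster than $n^{-1/2}$ for a fixed nonzero $\eta$. Finally, our proof uses independent labels, so it does not cover the dependent noise that motivated Yang et al. (2012).

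## References

- Alaoui, A. and Mahoney, M. Fast randomized kernel ridge regression with statistical guarantees. NIPS, 2015.
- Barzilai, D. and Shamir, O. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
- Belloni, A., Chernozhukov, V., and Wang, L. Square-root lasso. *Biometrika*, 2011.
- Chhor, J., Sigalla, S., and Tsybakov, A. Benign overfitting and adaptive nonparametric regression. arXiv:2206.13347, 2022.
- Cortes, C., Mohri, M., and Rostamizadeh, A. Generalization bounds for learning kernels. ICML, 2010.
- Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., and Singer, Y. Online passive-aggressive algorithms. *JMLR*, 2006.
- Haas, M., Holzmüller, D., von Luxburg, U., and Steinwart, I. Mind the spikes. NeurIPS, 2023.
- Hsu, D., Kakade, S., and Zhang, T. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
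- Karhadkar, K., Sietsema, A., Needell, D., and Montúfar, G. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.
- Koehler, F., Zhou, L., Sutherland, D., and Srebro, N. Uniform convergence of interpolators. NeurIPS, 2021.
- Lanckriet, G., Cristianini, N., Bartlett, P., El Ghaoui, L., and Jordan, M. Learning the kernel matrix with semidefinite programming. *JMLR*, 2004.
- Liang, T. and Recht, B. Interpolating classifiers make few mistakes. *JMLR*, 2023.
- McDiarmid, C. and Reed, B. Concentration for self-bounding functions and an inequality of Talagrand. *Random Struct. Algorithms*, 2006.
- Rakhlin, A. and Zhai, X. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT, 2019.
- Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
- Shalev-Shwartz, S. and Singer, Y. A primal-dual perspective of online learning algorithms. *Machine Learning*, 2007.
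- Srebro, N. and Ben-David, S. Learning bounds for support vector machines with learned kernels. COLT, 2006.
- Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.
- Stone, C. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Yang, T., Mahdavi, M., Jin, R., Zhang, L., and Zhou, Y. Multiple kernel learning from noisy labels by stochastic programming. ICML, 2012.
- Zhou, L., Koehler, F., Sur, P., Sutherland, D., and Srebro, N. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. NeurIPS, 2022.

## Supplementary Material

We use three published inequalities. In the first two, $M$ is a fixed matrix with $\|M\|\le1$.

**(F1)** (Hsu et al., 2012.) If $\zeta$ has independent centered coordinates, each in an interval of length 2, then $\Pr(\|M\zeta\|^2>2\|M\|_F^2+3D)\le e^{-D}$.

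**(F2)** (Rudelson & Vershynin, 2013, Corollary 2.4, after rescaling coordinates.) If $\xi$ has independent centered coordinates with $|\xi_i|\le2$ and variance at least $2q$, then for every fixed $u$,

$$\Pr(\|M\xi-u\|^2<c\|M\|_F^2)\le2e^{-c\|M\|_F^2}.$$

**(F3)** (McDiarmid & Reed, 2006.) Let $Y\ge0$ be a function of independent variables, and let $Y_i$ be a function of all but the $i$th. If $0\le Y-Y_i\le1$ and $\sum_i(Y-Y_i)\le2Y$, then

$$\Pr(Y\le\mathrm EY-t)\le\exp\Big(-\frac{t^2}{2(2\mathrm EY+t/3)}\Big).$$

### A. Proof of Lemma 1

Let $s_i=\mathbf 1\{i\in S\}$. For $i=1,\dots,N$, define recursively

$$z_i=\sum_{l<i}K_{il}a_l,\qquad a_i=s_i(y_i-[z_i]),\qquad b_i=s_i([z_i]-\eta_i).$$

Then $a=\zeta-b$ and $y_ia_i\ge0$. Checking the cases $z_i>1$ and $z_i<-1$ gives $a_i([z_i]-z_i)\ge0$. Since $K$ has unit diagonal,

$$2\langle a,y\rangle-a^\top Ka=\sum_i\big(2a_i(y_i-z_i)-a_i^2\big)\ge\|a\|^2=\|\zeta\|^2-2\langle\xi,b\rangle+\|b\|^2.$$

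Given $S$, the number $b_i$ depends only on $y_1,\dots,y_{i-1}$. Hoeffding's lemma, applied one index at a time, gives $\mathrm E\exp(\frac12\langle\xi,b\rangle-\frac18\|b\|^2)\le1$. So with probability at least $1-e^{-D}$,

$$2\langle\xi,b\rangle\le\tfrac12\|b\|^2+4D.$$

Let $F$ fit, and put $h=F-Ka$. For $i\in S$, we have $y_ia_i\ge0$ and $y_iv_i\ge0$, so $a_iv_i=|a_i||v_i|$. Expanding $\|h\|_K^2=\|F\|_K^2-2\langle a,F\rangle+a^\top Ka$ now gives

$$\|h\|_K^2+2\sum_{i\in S}|a_i||v_i|+\tfrac12\|b\|^2\le\|F\|_K^2-\|\zeta\|^2+4D.\tag{3}$$

The left side is nonnegative, which proves the first claim. For cheap $F$, the right side is at most $5D$, which bounds $h$ and $b$.

Since $|\xi_i|\ge2q$, we have $|a_i|\ge q$ whenever $i\in S$ and $|b_i|\le q$. By (3), the sum of $|v_i|$ over these indices is at most $5D/(2q)$. Set

$$J=\{i\in S:|b_i|>q\text{ or }|v_i|>1\}.$$

Then $|J|\le10D/q^2+5D/(2q)$ and $\sum_{S\setminus J}v_i^2\le5D/(2q)$. We may take $C_0=13/q^2$. ∎

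### B. Proof of Lemma 2

Delete row $i$, equal to $u^\top$, from a matrix $M$, and call the result $M'$. Put $G=I+M'^\top M'$. The Sherman–Morrison formula gives

$$0\le\rho(M)-\rho(M')=\frac{u^\top G^{-2}u}{1+u^\top G^{-1}u}\le\frac{u^\top G^{-1}u}{1+u^\top G^{-1}u}=\big(I-(I+MM^\top)^{-1}\big)_{ii}.$$

By transposition, deleting column $i$ lowers $\rho$ by at most $(I-(I+M^\top M)^{-1})_{ii}$.

Take $M=A_S$ and $\tau_i=(I-(I+M^2)^{-1})_{ii}\in[0,1]$. Deleting row $i$ costs at most $\tau_i$. Since $M'^\top M'\preceq M^2$, subsequently deleting column $i$ also costs at most $\tau_i$. Thus $Z(S)=\rho(A_S)$ satisfies

$$0\le Z(S)-Z(S\setminus\{i\})\le2\tau_i\quad(i\in S),\qquad\sum_{i\in S}\tau_i=Z(S).$$

Let $\mu(p)$ be the mean of $Z$ when indices are included with probability $p$. Then

$$\mu'(p)=\frac1p\,\mathrm E\sum_{i\in S}\big(Z(S)-Z(S\setminus\{i\})\big)\le\frac{2\mu(p)}p.$$

So $\mu(p)/p^2$ is nonincreasing, and $\mu(1/2)\ge\rho(A)/4$. Apply (F3) to $Y=Z/2$ with $t=\mathrm EY/2$. The resulting probability is at most $e^{-3\mathrm EY/52}\le e^{-\rho(A)/140}$. ∎

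### C. Proof of Lemma 3

For a fixed set $U$, we have $\mathrm Ee^{-|U\cap S|/2}\le e^{-|U|/8}$. Hence $|U|\le4|U\cap S|+8t$ with probability at least $1-e^{-t}$.

Consider the sets $\{i:(w_i-\eta_i)^2>\theta\}$, with $w\in W$ and $\theta\in(0,1)$. Each is the union of two positivity sets of vectors in $W+\operatorname{span}(\eta,\mathbf 1)$. Such positivity sets have VC dimension at most $k+2$. By Sauer's lemma, there are at most $(eN/(k+2))^{2(k+2)}$ unions.

Take a union bound with $t=D+2(k+2)\log(eN/(k+2))$, and integrate over $\theta\in(0,1)$. ∎

### D. Proof of Proposition 1

Work on the event of Lemma 1, which gives the first claim. Put $A=K-I$ and $\Lambda=\log(eN/D)$, and let $C_1$ be a sufficiently large constant. The following two cases depend only on $K$ and $D$.

**Case 1: $\rho(A)>C_1D\Lambda$.** We show that, outside a further event of probability $2e^{-D}$, no cheap vector exists.

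By Lemma 2, $\rho(A_S)\ge\rho(A)/8$ except with probability $e^{-D}$. Condition on such an $S$, and set $R=(K_S+I)^{-1}$ and $B=RA_S$. Then $\|B\|\le1$. The inequality $(\nu+1)^2\le5(1+(\nu-1)^2)$, applied to the eigenvalues of $K_S$, gives

$$\|B\|_F^2\ge\rho(A_S)/5\ge\rho(A)/40.$$

For $J\subseteq S$ with $|J|\le C_0D$, let $\Pi_J$ project onto the orthogonal complement of $\{Ru:\operatorname{supp}u\subseteq J\}$. Then

$$\|\Pi_JB\|_F^2\ge\|B\|_F^2-|J|\ge\rho(A)/80.$$

There are at most $e^{C_0D\Lambda}$ such sets $J$. By (F2) and a union bound, except with probability $e^{-D}$,

$$\|\Pi_J(B\xi_S-R\eta_S)\|^2\ge c\rho(A)\qquad\text{for all these }J.\tag{4}$$

Suppose $F$ is cheap. On $S$, Lemma 1 gives $K_S(\xi_S-b_S)+h_S=\eta_S+\xi_S+v$. Rearranging and multiplying by $R$,

$$B\xi_S-R\eta_S=RK_Sb_S-Rh_S+Rv.$$

We have $\|R\|\le1$ and $\|RK_S\|\le1$. Also $\|Rh_S\|^2\le h_S^\top K_S^{-1}h_S\le\|h\|_K^2$. For the set $J$ of Lemma 1, the projection $\Pi_J$ removes the contribution of the coordinates of $v$ in $J$. The left side of (4) is therefore at most $3(10+5+C_0)D$. This contradicts (4) when $C_1$ is large.

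**Case 2: $\rho(A)\le C_1D\Lambda$.** We may assume $2C_1D\Lambda+2\le N$, since the sum to be bounded never exceeds $4N$.

Let $W$ be spanned by the eigenvectors of $K$ with eigenvalue greater than 2, and let $\Pi$ project onto $W^\perp$. Then

$$\dim W\le2\rho(A),\qquad\|\Pi A\|\le1,\qquad\|\Pi A\|_F^2\le2\rho(A),\qquad\|\Pi K\|\le2.$$

Outside an event of probability $2e^{-D}$, the conclusion of Lemma 3 holds for $W$, and (F1) gives $\|\Pi A\zeta\|^2\le4\rho(A)+3D$.

For cheap $F$, write $F=\zeta+w+g$ with $w\in W$ and $g\in W^\perp$. By Lemma 1,

$$g=\Pi A\zeta-\Pi Kb+\Pi h.$$

Since $\|\Pi h\|^2\le2\|h\|_K^2$, we obtain $\|g\|^2\le CD\Lambda$.

On $S$, we have $w-\eta=v-g$. Using $\varphi(z+z')\le2\varphi(z)+2\varphi(z')$ and Lemma 1,

$$\sum_{i\in S}\varphi(w_i-\eta_i)\le4C_0D+2\|g\|^2\le CD\Lambda.$$

Lemma 3 now gives $\sum_{i=1}^N\varphi(w_i-\eta_i)\le CD\Lambda^2$. For $i\notin S$, we have $F_i=w_i+g_i$, so

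$$([F_i]-\eta_i)^2\le4\varphi(F_i-\eta_i)\le8\varphi(w_i-\eta_i)+8g_i^2.$$

Summing over $i\notin S$ completes the proof. ∎

### E. Proof of Theorem 1

Draw $N=2n$ examples, and use a uniformly random subset $S$ of size $n$ as the training sample. The other $n$ examples form an independent test sample. Condition on all inputs, let $K_j$ now denote the $N\times N$ Gram matrices, and put $K_0=I$.

In the model of Section 3.4, $\Pr(|S|=n)\ge1/(2\sqrt n)$. Thus Proposition 1 holds in the present model with its failure probability multiplied by $2\sqrt n$. Here $\|\zeta\|^2$ is the total squared training noise, written $\|\xi\|^2$ in the theorem.

**Reduction to finitely many matrices.** Given $f$, let $r_i=y_i\ell(y_if(x_i))$ on $S$ and $r_i=0$ elsewhere. The vector $F_i=f(x_i)+r_i$ fits, and agrees with $f$ on the test sample. Put

$$u_0=\|r\|/T(f),\qquad u_j=\|f_j\|_{\mathcal H_j}/T(f).$$

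These weights sum to one. For every $a\in\mathbb R^N$, the reproducing property and Jensen's inequality give

$$\langle a,F\rangle^2\le T(f)^2\Big(\sum_{j=0}^mu_j\sqrt{a^\top K_ja}\Big)^2\le T(f)^2\,a^\top\Big(\sum_{j=0}^mu_jK_j\Big)a.$$

Round each $u_j$ up to a multiple of $1/n$. Divide the resulting combination by $1+(m+2)/n$, and increase its diagonal entries to one. This produces a positive definite matrix $K$ with unit diagonal and

$$\|F\|_K^2\le(1+3m/n)\,T(f)^2.\tag{5}$$

The matrix $K$ belongs to a family that does not depend on $S$ or on the labels. The size of this family is at most

$$\binom{n+2m+2}{m+1}\le\exp\big(5m\log(en/m)\big).$$

**Union bound.** Let $D_0=\lceil C_2\Gamma\rceil$ for a large constant $C_2\ge15$. Apply Proposition 1 with parameter $2D$ to each matrix in the family and each integer $D\in[D_0,n]$. Since $\log n\le m\log(en/m)$, the total failure probability is at most $\delta/4$. If $D_0>n$, both claims of the theorem are trivial.

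Suppose none of these events fails. If $T(f)^2\le\|\zeta\|^2\le4n$, then (5) gives

$$T(f)^2\ge\|\zeta\|^2-8D_0-12m.$$

This proves the first claim.

If $T(f)^2\le\|\zeta\|^2+D$ with $D\in[D_0,n]$, then (5) gives $\|F\|_K^2\le\|\zeta\|^2+D+15m\le\|\zeta\|^2+2D$. So the average of $([f]-\eta)^2$ over the test sample is at most $C_3\psi(D/n)$, where we may take $C_3\ge4$.

**Removing the test sample.** Suppose the training sample admits such a pair $(D,f)$ with

$$\mu:=\|[f]-\eta\|_P^2>2C_3\psi(D/n).$$

Then $n\mu\ge32$. The test average has mean $\mu$ and variance at most $4\mu/n$. By Chebyshev's inequality, it exceeds $\mu/2$ with probability at least $1/2$. Such training samples therefore have probability at most $\delta/2$.

Finally, for any $f$, choose $D=\lceil\max(D_0,\,T(f)^2-\|\zeta\|^2)\rceil$. The bound is trivial if $D>n$. Concavity gives $\psi(Cz)\le C\psi(z)$ for $C\ge1$, which yields the stated form. ∎

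### F. Proof of Theorem 2

We first check that both estimators nearly minimize $T$. On the event of Assumption 2, the narrow kernel interpolates any residual vector $r$ with norm at most $\|r\|/\sqrt{1-1/n}$. Adding this interpolant to $f$, with $r_i=y_i\ell(y_if(x_i))$, makes it feasible in (1). Since $\min T^2\le T(0)^2=n$,

$$T(\hat f)^2\le\frac{\min_fT(f)^2}{1-1/n}\le\min_fT(f)^2+2.\tag{6}$$

Fix $f$ with $\|f-\eta\|_P\le1$ and $\Omega(f)\le\sqrt n$. Any other $f$ gives a trivial bound. With $\Delta_i=\eta(x_i)-f(x_i)$, we have $T(f)\le\Omega(f)+\|\xi+\Delta\|$. Hence

$$(T(f)^2-\|\xi\|^2)_+\le2|\langle\xi,\Delta\rangle|+\|\Delta\|^2+2\Omega(f)\|\xi+\Delta\|+\Omega(f)^2.$$

Using $\mathrm E\langle\xi,\Delta\rangle^2\le n\|f-\eta\|_P^2$ and $\mathrm E\|\xi\|^2\le n$, we obtain

$$\mathrm E(T(f)^2-\|\xi\|^2)_+\le1+2n\|f-\eta\|_P^2+5\sqrt n\,\Omega(f).\tag{7}$$

Apply Theorem 1 with $\delta=1/n$, then (6), (7) and Jensen's inequality. The exceptional events contribute at most $8/n$, which is absorbed in $C\psi(\varepsilon)$.

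For the last claim, (6), (7) and the first part of Theorem 1 show that $(T(\hat f)^2-\|\xi\|^2)/n\to0$ in probability when $\varepsilon\to0$. Also, $\|\xi\|^2/n$ is an average of bounded i.i.d. variables with mean $\mathrm E[1-\eta(x)^2]$. ∎

### G. Proof of Theorem 3

The upper bound is Theorem 2 with $f=\eta$, together with the subadditivity of $\psi$.

For the lower bound, let $k=\min(m-1,n)$. The input has one coordinate uniform on $[0,1]$ and $k$ independent uniform signs $x^1,\dots,x^k$. The clean label is $x^1$, and it is flipped with probability $q$. Use the $k$ kernels $x^jx'^j$, and fill the dictionary with copies of $\mathbf 1\{x=x'\}$. Both assumptions hold. Moreover, $\eta(x)=\sum_jw_j^*x^j$ with $w^*=(1-2q,0,\dots,0)$, so $\Omega(\eta)\le1$.

Let $X$ be the $n\times k$ matrix of signs, and put $r(w)_i=y_i\ell(y_i(Xw)_i)$. At a fresh input, almost surely $\hat f(x)=\sum_jw_jx^j$, where $w$ minimizes $\|w\|_1+\|r(w)\|$.

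Comparison with zero gives $\|r(w)\|\le\sqrt n$. Stationarity gives $\|X^\top r(w)\|_\infty\le\|r(w)\|$, which also holds trivially if $r(w)=0$. Furthermore, $r(w^*)=\xi$ and $\|r(w)-\xi\|\le\|X(w-w^*)\|$. Let $V$ count the columns with $|X_j^\top\xi|\ge2\sqrt n$. Then

$$\|X\|^2\,\|w-w^*\|\ge\|X^\top(\xi-r(w))\|\ge\sqrt{nV}.\tag{8}$$

Columns $j\ge2$ are independent of $\xi$, and $2q\le|\xi_i|\le2$. By the Berry–Esseen theorem, each is counted with probability at least $c$ when $n\ge n_0(q)$. Since $V\le k$ and $k\ge2$, it follows that $V\ge ck$ with probability at least $c$, after decreasing $c$.

Since $k\le n$, we have $\|X\|^2\le Cn$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). By (8), $\|w-w^*\|^2\ge ck/n$ with probability at least a positive constant.

For a fresh input, the Paley–Zygmund inequality gives $|\hat f(x)-\eta(x)|\ge\|w-w^*\|/2$ with probability at least $3/16$. Finally,

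$$|[\hat f]-\eta|\ge\min(|\hat f-\eta|,\,2q).$$

Hence $\mathrm E\|[\hat f]-\eta\|_P^2\ge ck/n$, and $k/n\ge\frac12\min(1,m/n)$. ∎
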